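\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bb}{{\bf b}}
\newcommand{\xx}{{\bf x}}
\newcommand{\XX}{{\bf X}}
\newcommand{\vv}{{\bf v}}
\newcommand{\one}{{\bf 1}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{The Dimension of Calibrated Forecasts in Log-Optimal Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
V'yugin obtained a log-optimal portfolio from calibrated forecasts of the whole
distribution of the return vector. We study how far such forecasts can be
compressed. Suppose that the expectations of $m$ functions of the $k$ returns are
forecast, the functions being arbitrary but fixed in advance. Let $r$ be the ratio
of the largest admissible return to the smallest one. For $r\ge k$ and
$2\le m\le e^{c\sqrt k}$, we prove that the least loss of growth rate that
calibration can guarantee is $\Theta(\ln(1+k/\ln^4m))$. The upper bound holds for
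every $r$. In particular, for large $k$, $r\ge k$ and $1/k\le\epsilon\le1$, the
number of functions needed for a loss $\epsilon$ is
$\exp(\Theta((k/\epsilon)^{1/4}))$. For fixed $k$ and $r$, this number is
$\Theta(\ln^{k-1}(1/\epsilon))$ as $\epsilon\to0$.
\end{abstract}

\section{Introduction}\label{sec-intro}

We work in the market model of Cover~\cite{Cov91}, with side information as in
V'yugin~\cite{Vyu14}. There are $k\ge2$ assets. Round $t$ begins with a signal
$z_t\in[0,1]$ and ends with a return vector
$\xx_t\in A=[\lambda_1,\lambda_2]^k$, where $0<\lambda_1<\lambda_2$. Only the ratio
$r=\lambda_2/\lambda_1$ will matter. A portfolio is a point of the probability
simplex $\Gamma\subset\RR^k$. An investor holding the portfolios $\bb_t^*$ is
compared with a stationary strategy, that is, a continuous function
$\bb(\cdot):[0,1]\to\Gamma$. After $T$ rounds their wealths are
$$
S_T^*=\prod_{t=1}^T(\bb_t^*\cdot\xx_t),\qquad
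S_T=\prod_{t=1}^T(\bb(z_t)\cdot\xx_t),
$$
and the investor's loss of growth rate is $\limsup_T\frac1T\ln(S_T/S_T^*)$.

This loss can be controlled without stochastic assumptions in two ways. The first
is to aggregate the reference strategies directly; see Cover~\cite{Cov91}, Cover
and Ordentlich~\cite{CoO96}, and Vovk~\cite{Vov06}. The second separates
forecasting from investing. A forecaster issues forecasts that are calibrated in
the sense of Dawid~\cite{Daw82} and Foster and Vohra~\cite{FoV98}, and the investor
acts as if they were true.

V'yugin~\cite{Vyu14} takes the second way. He forecasts the probabilities of all
cells of a grid in $A$. For fixed $k$ and $r$, a loss $O(\epsilon)$ then calls for
forecasts of dimension about $\epsilon^{-k}$, and he attributes the slow
convergence of his method to the large dimension of the resulting game. Peng~\cite{Pen25},
Fishelson et al.~\cite{FGMS25}, and Fishelson and Mohri~\cite{FiM26} have since found
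faster ways to calibrate a given high-dimensional vector. We ask how large the
vector has to be.

One natural economy is to use only means and covariances, as in the
semi-log-optimal portfolios of Gy\"orfi, Urb\'an and Vajda~\cite{GUV07}. More
generally, Gopalan et al.~\cite{GORSS24} proposed calibrating the expectations of
a few functions, or \emph{statistics}, whose span approximates the loss of every
action. They showed that the approximate rank of the convex Lipschitz functions of
one variable is $\epsilon^{-2/3}$ up to logarithms. Lu, Roth and Shi~\cite{LRS25}
gave such spanning sets for several multivariate classes. A lower bound on
approximate rank does not by itself answer our question, since an investor may be
able to find a good portfolio without evaluating all portfolios. Lower bounds for
the decision itself are known in other problems, such as exact
classification~\cite{RaA16} and search~\cite{MSV26}. The closest to ours is that of
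Dagan and Feldman~\cite{DaF20}. They construct a convex loss in dimension $d$ whose
non-interactive private minimization takes $\exp(\Omega(d^{0.16}))$ samples, by
way of a lower bound for statistics observed with errors. We know of no earlier
lower bound for arbitrary statistics in portfolio selection.

Let $R(m,k,r)$ be the least loss guaranteed by calibrated forecasts of $m$
statistics; the definition is given in Section~\ref{sec-main}. In that section we
prove that
\begin{equation}\label{eq-law}
R(m,k,r)\asymp\ln\Bigl(1+\frac{k}{\ln^4m}\Bigr)
\quad\mbox{if } r\ge\sqrt k\mbox{ and } 2\le m\le e^{c\sqrt{\min\{k,r\}}}.
\end{equation}
Here $\asymp$ means equality up to absolute constant factors, and $c,C$ always
denote positive absolute constants, which may change from line to line.

Thus, for large $k$ and $r\ge\sqrt k$, a loss of $1$ takes $\exp(\Theta(k^{1/4}))$
statistics. Any polynomial number of statistics leaves a worst-case loss of order
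$\ln k$, which the equally weighted portfolio guarantees with no forecast at all.
The lower bound holds for discontinuous statistics and for exactly correct
forecasts. The upper bound does not depend on $r$. By comparison, the grid needs
$\exp(\Omega(k))$ statistics for a small constant loss, and polynomial
approximation uses $k^{O(\sqrt r)}$.

In Section~\ref{sec-narrow} we treat $r\le k^{1/4}$ and show that, for large $r$,
a loss of $1$ does require $k^{\Theta(\sqrt r)}$ statistics. In
Section~\ref{sec-precision} we show that for fixed $k$ and $r$ the dimension
$\epsilon^{-k}$ can be reduced to order $\ln^{k-1}(1/\epsilon)$ and no further.

All these results concern what follows from calibration of statistics fixed in
advance. They do not restrict strategies of the first kind, or forecasts of
nonlinear functionals such as the optimal portfolio itself.

\section{Main result}\label{sec-main}

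{\bf Forecasting schemes}.
All distributions on $A$ considered below have finite support. Put
$$
W(\bb,P)=E_P\ln(\bb\cdot\XX),\qquad W(P)=\max_{\bb\in\Gamma}W(\bb,P).
$$
We use the Kuhn--Tucker conditions~\cite[Chapter~16]{CoT06}: a portfolio $\bb$
attains $W(P)$ if and only if $E_P(X_i/(\bb\cdot\XX))\le1$ for all $i$.

A \emph{scheme} of dimension $m$ is a pair consisting of a bounded function
$\phi:A\to\RR^m$ and a decision rule $\beta:\RR^m\to\Gamma$. In round $t$,
{\it Forecaster} sees $z_t$ and announces a forecast $\vv_t$ of $\phi(\xx_t)$.
{\it Investor} then holds $\bb_t^*=\beta(\vv_t)$. In~\cite{Vyu14} the coordinates
of $\phi$ are the indicators of the grid cells, and $\vv_t$ is the forecast
distribution conditional on $z_t$.

For a finite partition $\cal I$ of $[0,1]$, let
$$
{\rm Cal}_T({\cal I})=\frac1T\sum_{I\in{\cal I}}\sum_{\vv}
\Bigl\|\sum_{t\le T:\ z_t\in I,\ \vv_t=\vv}(\phi(\xx_t)-\vv)\Bigr\|.
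$$
The forecasts are \emph{calibrated} if ${\rm Cal}_T({\cal I})\to0$ for every
partition into $2^j$ equal intervals. Randomized forecasters with this property
are obtained from Blackwell's theorem by slowly refining
grids~\cite{MaS10,Vyu14}; our proofs do not depend on how the forecasts are made.

We say that a scheme has \emph{loss at most} $\epsilon$ if, for some $L<\infty$,
\begin{equation}\label{eq-def}
W(P)-W(\beta(\vv),P)\le\epsilon+L\|E_P\phi-\vv\|\quad\mbox{for all $P$ and $\vv$}.
\end{equation}
Let $R(m,k,r)$ be the infimum of such $\epsilon$ over all schemes of dimension
$m$. It is nonincreasing in $m$. For distributions $P_1,\dots,P_D$ with average
$\bar P$, define their \emph{gap} by
$$
\Delta=\frac1D\sum_{a=1}^DW(P_a)-W(\bar P).
$$

\begin{proposition}\label{pr-online}
(a) If (\ref{eq-def}) holds and the forecasts are calibrated, then
$\limsup_T\frac1T\ln(S_T/S_T^*)\le\epsilon$ for every stationary strategy.

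(b) Let $P_1,\dots,P_D$ have gap $\Delta$ and give the same expectation $\vv$ to
$\phi$. Then (\ref{eq-def}) implies $\epsilon\ge\Delta$, whatever $\beta$ is.
Moreover, there are an i.i.d.\ sequence $(z_t,\xx_t)$ and a stationary strategy
with the following properties. The constant forecast $\vv$ is calibrated almost
surely. Every investor who uses only the forecasts, the past rounds and private
randomization has $\liminf_T\frac1T\ln(S_T/S_T^*)\ge\Delta$ almost surely.
\end{proposition}
{\it Proof}. (a) Given $\eta>0$, choose $\cal I$ so that $\bb(\cdot)$ varies by at
most $\eta$ in the $l_1$ norm on each interval. Then $\ln(\bb(z)\cdot\xx)$ varies
there by at most $r\eta$. For each pair $(I,\vv)$, apply (\ref{eq-def}) to the
empirical distribution of returns in the rounds with $z_t\in I$ and $\vv_t=\vv$.
Summing gives $\frac1T\ln(S_T/S_T^*)\le\epsilon+r\eta+L\,{\rm Cal}_T({\cal I})$.

(b) Averaging (\ref{eq-def}) over $P=P_a$ gives $\epsilon\ge\Delta$. Let $z_t=a/D$
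with $a$ uniform in $\{1,\dots,D\}$, and let $\xx_t\sim P_a$. Then
$E(\phi(\xx_t)|z_t)=\vv$, and calibration follows from the law of large numbers.
A continuous strategy that is optimal for $P_a$ at each point $a/D$ has growth
rate $\frac1D\sum_aW(P_a)$. Given the investor's information, $\xx_t$ has
distribution $\bar P$. By the strong law for bounded martingale differences, his
growth rate is at most $W(\bar P)$. \qed

Every lower bound below is proved by exhibiting distributions as in part (b).
Hence the lower bounds, like the upper bounds, apply to the sequential game.

\medskip\noindent{\bf Construction of a hard market}.
We follow the plan of Dagan and Feldman~\cite{DaF20}: mix product distributions
over parameters with matching moments, and hide the construction with a random
key. The spectral estimate is of the kind used by Razborov~\cite{Raz03} and
Sherstov~\cite{She11} for set disjointness. Here we must also prevent the investor
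from hedging by diversification, and make the expectations agree exactly. The
interpolation nodes in the next lemma are adapted from \v{S}palek~\cite{Spa08}.

\begin{lemma}\label{lem-moments}
Let $n\ge1$ and $0<\delta\le1/2$. There are distributions $\psi_0$ on
$\{0,1,4,\dots,n^2\}$ and $\psi_1$ on $\{\delta,1,4,\dots,n^2\}$ whose first $n$
moments agree and such that $\psi_0(j^2)\le4\delta/j^2$ for $1\le j\le n$.
\end{lemma}
{\it Proof}. For polynomials $f$ of degree at most $n$, Lagrange's formula gives
$f(0)=L_0f(\delta)+\sum_{j=1}^nL_jf(j^2)$. Here $L_0>0$, and for $j\ge1$
$$
|L_j|=\frac{\delta}{j^2-\delta}\prod_{1\le i\le n,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{\delta}{j^2-\delta}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac{4\delta}{j^2}.
$$
Move the terms with $L_j<0$ to the left side. Each side is now the integral of $f$
against a positive measure. Taking $f=1$ shows that the two measures have the same
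mass, which is at least $1$. Divide by this mass. \qed

\begin{proposition}\label{pr-lower}
Let $n\ge D\ge100$ and $w\ge1$ be integers, and let $l=2D^3n^2$. Suppose that
$m+1\le(2w)^n$, $r\ge l+1$ and $k\ge3Dlw$. Then for every $\phi:A\to\RR^m$ there
are $D$ distributions giving the same expectation to $\phi$ whose gap is at least
$$
\frac{\pi}{2}\ln D,\qquad\mbox{where }\ \pi=\min\Bigl\{1,\frac{k}{2Dl^2w}\Bigr\}.
$$
\end{proposition}
{\it Proof}. Rescale so that $\lambda_1=1$. Put $h=\lfloor k/(Dlw)\rfloor\ge3$.
Then $h-1\ge k/(2Dlw)\ge\pi l$.

Arrange $Dlwh$ of the assets into $D$ \emph{groups} of $l$ \emph{races}. Each race
consists of $w$ \emph{heats}, and each heat consists of $h$ assets. (The main
theorem uses only $w=1$.) In a given round an asset either wins and returns $1+l$,
or loses and returns $1$. The remaining assets always lose. Let $\Omega\subset A$
be the set of return vectors with exactly one winner in every heat, and let $\mu$
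be the uniform distribution on $\Omega$.

A \emph{key} $\kappa$ selects one asset in each race, called its
\emph{favourite}. For $\theta\in[0,1/2]^D$, define a distribution on $\Omega$ under
which the heats are independent. A favourite in group $i$ wins its heat with
probability $\theta_i$, and otherwise a uniformly chosen other member of that heat
wins. A heat without a favourite has a uniformly chosen winner.

Apply Lemma~\ref{lem-moments} with $\delta=D^{-2}$. For $0\le a\le D$, let
$Q_{\kappa,a}$ be the mixture of the above distributions over
$\theta_i=u_i/(2n^2)$. Here $u_1,\dots,u_D$ are independent, $u_i\sim\psi_1$ if
$i=a$, and $u_i\sim\psi_0$ otherwise. For $1\le a\le D$, define $P_a$ as follows.
With probability $\pi$, draw the returns from $Q_{\kappa,a}$. Otherwise all
favourites win and all other assets lose; in this case we set $\theta=\one$.

\smallskip
{\it Step 1: the gap is large for every key.}
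If $J$ is binomial with parameters $l$ and $\theta_a$, then
$E(1+J)^{-1}\le1/((l+1)\theta_a)$. Jensen's inequality gives
$E\ln(1+J)\ge\ln(l\theta_a)$. Investing equally in the favourites of group $a$
therefore shows that
\begin{equation}\label{eq-informed}
W(P_a)\ge(1-\pi)\ln(1+l)+\pi E_a\ln(l\theta_a),
\end{equation}
where $E_a$ refers to the distribution of $\theta$ that defines $Q_{\kappa,a}$.

To bound $W(\bar P)$, draw $a$ uniformly from $\{1,\dots,D\}$, and then draw
$\theta$ and $\XX$ as under $P_a$. Put $\bar\theta=\frac1D\sum_i\theta_i$ and
$Y=1+l\bar\theta$. Since $u_a\ge\delta$, we always have $l\bar\theta\ge1$, and so
$2\le Y\le2l\bar\theta$.

A favourite $j$ in group $i$ has $E(X_j|\theta)=1+l\theta_i$. The coordinates of
$\theta$ are exchangeable, so $E(X_j/Y)=1$. For any other asset,
$$
E(X_j/Y)\le\frac12EX_j\le\frac12\Bigl(1+\frac{\pi l}{h-1}\Bigr)\le1.
$$
By Jensen's inequality, $E\ln((\bb\cdot\XX)/Y)\le0$ for every $\bb$. Hence
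$$
W(\bar P)\le E\ln Y\le(1-\pi)\ln(1+l)+\pi E_1\ln(2l\bar\theta).
$$
Subtracting this from (\ref{eq-informed}) and using symmetry, we obtain
$$
\Delta\ge\pi\Bigl(\ln\frac D2-E_1\ln\frac{u_1+\dots+u_D}{u_1}\Bigr).
$$
By Lemma~\ref{lem-moments}, the last expectation is at most
$$
\sum_{i=2}^DE_1\ln\Bigl(1+\frac{u_i}{\delta}\Bigr)
\le\frac4D\sum_{j\ge1}\frac{\ln(2j^2D^2)}{j^2}\le\frac{13+14\ln D}{D}\le1.
$$
Thus $\Delta\ge\pi(\ln(D/2)-1)$.

\smallskip
{\it Step 2: a fixed statistic hardly depends on $a$.}
We claim that for a uniformly random key and every $f\in L^2(\mu)$,
\begin{equation}\label{eq-spectral}
E_\kappa\Bigl(\int f\,d(Q_{\kappa,a}-Q_{\kappa,0})\Bigr)^2\le(4w)^{-n}\|f\|_2^2.
\end{equation}
First consider a single race, with winners $s_1,\dots,s_w$. For a function $f$ of
these winners put $(Hf)(i,j)=E_\mu(f|s_i=j)-E_\mu f$. Suppose that the favourite is
asset $j$ of heat $i$ and wins with probability $\vartheta\in[0,1/2]$. Then the
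expectation of $f$ equals
$$
E_\mu f+\rho(\vartheta)(Hf)(i,j),\qquad
\rho(\vartheta)=\frac{h\vartheta-1}{h-1}\in\Bigl[-\frac12,\frac12\Bigr].
$$
Under the uniform distribution of $(i,j)$, the function $Hf$ has mean zero. Also
$\|Hf\|_2^2\le\|f\|_2^2/w$, because the $w$ functions $E_\mu(f|s_i)-E_\mu f$ are
projections of $f$ onto mutually orthogonal subspaces.

For the whole market, take the orthogonal decomposition $f=\sum_If_I$ over sets $I$
of races, where $f_I$ depends only on the races in $I$ and has mean zero in each of
them. Let $d_i(I)$ be the number of races of group $i$ in $I$. Given $\kappa$ and
$\theta$, the expectation of $f$ is
$$
\sum_I\Bigl(\prod_{i=1}^D\rho(\theta_i)^{d_i(I)}\Bigr)(H^{\otimes I}f_I)(\kappa).
$$
The functions $H^{\otimes I}f_I$ of the key are mutually orthogonal, and their
squared norms are at most $w^{-|I|}\|f_I\|_2^2$. If $|I|\le n$, the product in
parentheses has the same mean under $E_a$ and $E_0$, since $\rho$ is affine and the
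moments match. If $|I|>n$, the two means differ by at most
$2\cdot2^{-|I|}\le2^{-n}$. This proves (\ref{eq-spectral}).

\smallskip
{\it Step 3: exact agreement.}
Let $V\subseteq L^2(\mu)$ be spanned by the constant $1$ and the coordinates of
$\phi$. Let $e_a\in V$, which depends on $\kappa$, be determined by
$$
\int fe_a\,d\mu=\int f\,d(Q_{\kappa,a}-Q_{\kappa,0})\quad\mbox{for all }f\in V.
$$
In particular, $\int e_a\,d\mu=0$. Summing (\ref{eq-spectral}) over an orthonormal
basis of $V$ gives $E_\kappa\|e_a\|_2^2\le(m+1)(4w)^{-n}\le2^{-n}$. So we can fix a
key for which $e=\sum_{a=1}^D|e_a|$ satisfies $\gamma:=\int e\,d\mu\le D2^{-n/2}$.
Define
$$
Q'_a=\frac{Q_{\kappa,a}+(e-e_a)\mu}{1+\gamma}.
$$
These are probability distributions on $\Omega$. For $f\in V$, the integral
$\int f\,dQ_a'$ equals $(\int f\,dQ_{\kappa,0}+\int fe\,d\mu)/(1+\gamma)$, which
does not depend on $a$.

Replace $Q_{\kappa,a}$ by $Q_a'$ in the definition of $P_a$. The expectations of
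$\phi$ now agree. Since $0\le\ln(\bb\cdot\xx)\le\ln(1+l)$ on $\Omega$, the gap
changes by at most
$$
2\pi\gamma\ln(1+l)\le2\pi n2^{-n/2}\ln(1+2n^5)\le\pi/2.
$$
It remains at least $\pi(\ln(D/2)-3/2)\ge\frac\pi2\ln D$. \qed

For constant $D$ and $w=1$ we can take $n$ of order $\ln m$. The construction uses
about $n^2$ races, and it needs about $n^2$ assets in each race to make
diversification useless. This accounts for the fourth power in (\ref{eq-law}).

\medskip\noindent{\bf Construction of the statistics}.
Fix a number $B\ge1$. Let $G\subset\Gamma$ consist of the vectors whose coordinates
are multiples of $1/\lceil B^2\rceil$. Then $\ln|G|\le k\ln(B^2+2)$, and every
point of $\Gamma$ can be rounded to $G$ with $l_\infty$ error at most $B^{-2}$.

For $F:G\times G\to\RR$, the \emph{factorization norm} $\|F\|_*$ is the infimum of
$\max_\bb\|U(\bb)\|\max_\xx\|V(\xx)\|$ over all representations
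$F(\bb,\xx)=\langle U(\bb),V(\xx)\rangle$ in a Hilbert space. It is a norm, it
dominates $\max|F|$, and $\|1\|_*=1$. We approximate the logarithm from below by a
function of small norm. The error may be large where $\bb\cdot\xx$ is small,
because an optimal portfolio rarely has a small return.

\begin{lemma}\label{lem-exp}
For $0<\tau\le B$ there is a function $M_\tau$ on $G\times G$, Borel in $\tau$,
such that $\|M_\tau\|_*\le\exp(11B^{1/4})$ and, with $y=\bb\cdot\xx$,
$$
0\le M_\tau(\bb,\xx)-e^{-\tau y}\le\frac{C\sqrt{\tau/B}}{1+By}.
$$
\end{lemma}
{\it Proof}. For $j\ge1$ put $\tau_j=\tau j^{-3}/\zeta(3)$. Then
$\sum_j\tau_j=\tau$ and $\sum_j\sqrt{\tau_j}\le3\sqrt\tau$. Let $J$ be the number of
successes in independent trials with success probabilities
$$
q_{ij}=1-\exp(-\tau_jb_ix_i),\qquad 1\le i\le k,\quad j\ge1.
$$
Then $EJ\le\tau y<\infty$ and $\Pr\{J=0\}=e^{-\tau y}$. Define
$$
M_\tau(\bb,\xx)=E\,p(\alpha J),\qquad
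p(u)=\Bigl(\frac{\sin\sqrt u}{\sqrt u}\Bigr)^6,\qquad\alpha=\sqrt{B/\tau}\ge1.
$$

{\it The error.} Since $p(0)=1$ and $0\le p(u)\le u^{-3}$,
$$
0\le M_\tau-e^{-\tau y}\le\alpha^{-3}E(J^{-3};J\ge1).
$$
Using $E(1-s)^J\le e^{-sEJ}$, we get
$$
E(J^{-3};J\ge1)\le E\frac{24}{(J+1)(J+2)(J+3)}
=12\int_0^1s^2E(1-s)^Jds\le\frac{24}{(EJ)^3}.
$$
Each $j\le(\tau y/2)^{1/3}$ contributes
$\sum_iq_{ij}\ge1-e^{-\tau_jy}\ge1/2$ to $EJ$. So $EJ\ge c(\tau y)^{1/3}$ when
$\tau y\ge2$, and in all cases $E(J^{-3};J\ge1)\le C/(1+\tau y)$. The error bound
follows because $\alpha^2(1+\tau y)\ge1+By$.

{\it The norm.} In $L^2(0,\infty)$ we have $q_{ij}=\langle U_{ij},V_{ij}\rangle$,
where
$$
U_{ij}(s)=\tau_j^{3/4}b_ie^{-\tau_jb_is},\qquad
V_{ij}(s)=\tau_j^{1/4}\,1_{\{s\le x_i\}}.
$$
Here $\|U_{ij}\|^2=\sqrt{\tau_j}\,b_i/2$ and $\|V_{ij}\|^2=\sqrt{\tau_j}\,x_i$. In
each of the two families the squared norms therefore sum to at most $3\sqrt\tau$.

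The expectation $E\binom Jd$ is the sum of $\prod_{(i,j)\in I}q_{ij}$ over all sets
$I$ of $d$ pairs. It is thus the inner product of
$\bigoplus_I\bigotimes_{(i,j)\in I}U_{ij}$, which depends only on $\bb$, and
$\bigoplus_I\bigotimes_{(i,j)\in I}V_{ij}$, which depends only on $\xx$. Each of
these vectors has squared norm at most $(3\sqrt\tau)^d/d!$. Hence
\begin{equation}\label{eq-binom}
\Bigl\|E\binom Jd\Bigr\|_*\le\frac{(3\sqrt\tau)^d}{d!}.
\end{equation}

By induction and integration by parts, the $d$th derivative of $\cos\sqrt u$, for
$d\ge1$, is a constant multiple of $\int_0^1(1-s^2)^{d-1}\cos(s\sqrt u)\,ds$. Its
modulus on $[0,\infty)$ is therefore largest at $0$, where it equals $d!/(2d)!$.
Now $p(u)=E\cos(\omega\sqrt u)$, where $\omega$ is a sum of six independent
variables uniform on $[-1,1]$. So the $d$th derivative of $s\mapsto p(\alpha s)$ is
bounded on $[0,\infty)$ by $(36\alpha)^dd!/(2d)!$. The same bound holds for the
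$d$th forward difference $a_d$ of this function at $0$.

Newton's formula gives $p(\alpha J)=\sum_{d\ge0}a_d\binom Jd$. By (\ref{eq-binom})
we may take expectations term by term, and
$$
\|M_\tau\|_*\le\sum_{d\ge0}\frac{(108\alpha\sqrt\tau)^d}{(2d)!}
=\cosh\bigl(\sqrt{108}\,B^{1/4}\bigr)\le\exp(11B^{1/4}).
$$
This proves the lemma. \qed

\begin{proposition}\label{pr-upper}
There is an absolute constant $C_0$ such that, for all $k$, $r$ and $B\ge1$, some
scheme of dimension at most $k\exp(C_0B^{1/4})$ has loss at most
$C_0\ln(1+k/B)$.
\end{proposition}
{\it Proof}. By Frullani's formula,
$\ln(1+By)=\int_0^\infty e^{-\tau/B}(1-e^{-\tau y})\,d\tau/\tau$. Put
$$
g=\int_{1/B}^\infty e^{-\tau/B}\bigl(1-M_{\min\{\tau,B\}}\bigr)\frac{d\tau}{\tau}.
$$
Then $\|g\|_*\le(1+2\ln B)(1+\exp(11B^{1/4}))\le\exp(CB^{1/4})$. We claim that on
$G\times G$
\begin{equation}\label{eq-g}
0\le\ln(1+By)-g(\bb,\xx)\le\frac{C}{1+By}.
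\end{equation}
The difference is an integral of a nonnegative function of $\tau$. The range
$\tau<1/B$ contributes at most $1/B\le2/(1+By)$, since $y\le1$. The range
$1/B\le\tau\le B$ contributes at most $C/(1+By)$, by Lemma~\ref{lem-exp} and
$\int_0^B\sqrt{\tau/B}\,d\tau/\tau=2$. For $\tau>B$ we have
$0\le M_B-e^{-\tau y}\le M_B\le C/(1+By)$, and
$\int_B^\infty e^{-\tau/B}d\tau/\tau<1$. This proves (\ref{eq-g}).

We pass from small norm to small dimension as Lee and Shraibman do~\cite{LeS09}.
By the Johnson--Lindenstrauss lemma~\cite{JoL84}, for $0<\eta<1$, any $N\ge2$
vectors in the unit ball of a Hilbert space can be replaced by vectors of dimension
at most $C\eta^{-2}\ln N$, with all inner products changed by at most $\eta$. Apply
this to a normalized factorization of $g$, with $\eta=B^{-1}\exp(-CB^{1/4})$. We
obtain maps $\xi,\phi:G\to\RR^m$, with $m\le k\exp(CB^{1/4})$, such that
$|\xi(\bb)\cdot\phi(\xx)-g(\bb,\xx)|\le1/B$.

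Extend $\xi$ to $\Gamma$ by rounding to $G$. For a return vector $\xx\in A$, put
$\hat\xx=\xx/\sum_ix_i\in\Gamma$, and define its statistic $\phi(\xx)$ by rounding
$\hat\xx$ to $G$. The two roundings change $y=\bb\cdot\hat\xx$ by at most $2B^{-2}$.
So they change $\ln(1+By)$ and $1/(1+By)$ by at most $2/B$. Consequently, for all
$\bb\in\Gamma$ and $\xx\in A$,
\begin{equation}\label{eq-sandwich}
\ln(1+By)-\frac{C}{1+By}\le\xi(\bb)\cdot\phi(\xx)\le\ln(1+By)+\frac3B.
\end{equation}

Given $\vv$, let $\bb'$ maximize $\xi(\bb)\cdot\vv$, and define
$\beta(\vv)=(B\bb'+\one)/(B+k)$. Let $\bb^*$ be optimal for $P$, and write
$y^*=\bb^*\cdot\hat\XX$ and $y'=\bb'\cdot\hat\XX$. Then
$\beta(\vv)\cdot\hat\XX=(1+By')/(B+k)$. Put $L=2\max_\bb\|\xi(\bb)\|$. By
(\ref{eq-sandwich}) and the choice of $\bb'$,
\begin{align*}
W(P)-W(\beta(\vv),P)
&\le\ln\Bigl(1+\frac kB\Bigr)+E_P\ln(1+By^*)-E_P\ln(1+By')\\
&\le\ln\Bigl(1+\frac kB\Bigr)+E_P\frac{C}{1+By^*}+\frac3B+L\|E_P\phi-\vv\|.
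\end{align*}
Summing the Kuhn--Tucker conditions over the assets gives $E_P(1/y^*)\le k$. So the
two middle terms are at most $C\min\{1,k/B\}\le C\ln(1+k/B)$. \qed

The two constructions give the main theorem.

\begin{theorem}\label{th-main}
There are absolute constants $c_1,C_1>0$ such that the following holds for all
$k\ge2$ and $m\ge2$. For every $r>1$,
$$
R(m,k,r)\le C_1\ln\Bigl(1+\frac{k}{\ln^4m}\Bigr).
$$
If $r\ge\sqrt k$ and $\ln m\le c_1\sqrt{\min\{k,r\}}$, then
$$
R(m,k,r)\ge c_1\ln\Bigl(1+\frac{k}{\ln^4m}\Bigr).
$$
\end{theorem}
{\it Proof}. Constant factors inside the logarithm can be moved outside, because
$\ln(1+Ks)\le K\ln(1+s)$ for $K\ge1$.

If $\ln m\ge2\ln k+2C_0$, the upper bound follows from
Proposition~\ref{pr-upper} with $B=(\ln m/(2C_0))^4$. Otherwise use the equally
weighted portfolio. Its loss is at most $\ln k$, and
$\ln k\le C\ln(1+k/(2\ln k+2C_0)^4)$ for all $k\ge2$.

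For the lower bound, put $n_0=\lceil\log_2(m+1)\rceil\le4\ln m$ and
$s=k/(8n_0^4)$. We apply Propositions~\ref{pr-lower} and~\ref{pr-online}(b) with
$w=1$ and $n=Dn_0$. Then $m+1\le2^n$, $l=2D^5n_0^2$ and
$\pi=\min\{1,s/D^{11}\}$.

If $s\ge100^{11}$, take $D=\lfloor s^{1/11}\rfloor$. Then $2Dl^2\le k$, so
$3Dl\le k$ and $l+1\le\sqrt k\le r$. The gap is at least
$\frac12\ln D\ge c\ln(1+s)$.

If $s<100^{11}$, take $D=100$. Then $l\le C\ln^2m$, so $3Dl\le k$ and $l+1\le r$
provided that $c_1$ is small enough. The gap is at least $cs\ge c\ln(1+s)$.

In both cases $s\ge k/(2048\ln^4m)$, which completes the proof. \qed

\begin{corollary}
Let $k$ be sufficiently large, $r\ge k$ and $1/k\le\epsilon\le1$. Then the least
$m$ with $R(m,k,r)\le\epsilon$ satisfies $\ln m\asymp(k/\epsilon)^{1/4}$.
\end{corollary}
{\it Proof}. The condition $\ln m\ge(C_1k/\epsilon)^{1/4}$ is sufficient.
Conversely, fix $a\in(0,c_1]$ with $c_1\ln(1+a^{-4})>1$, and let
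$m=\lfloor\exp(a(k/\epsilon)^{1/4})\rfloor$. For large $k$ we have $m\ge2$, and
$\ln m\le c_1\sqrt k$. By Theorem~\ref{th-main} and concavity,
$$
R(m,k,r)\ge c_1\ln(1+\epsilon a^{-4})\ge\epsilon c_1\ln(1+a^{-4})>\epsilon.
$$
Since $R$ is nonincreasing in $m$, no smaller dimension suffices either. \qed

\section{Some remarks on narrower ranges of returns}\label{sec-narrow}

When $r$ is small compared with $k$, ordinary moments are efficient statistics. The
next lemma is standard polynomial approximation, used for other losses
in~\cite{GORSS24,LRS25}.

\begin{lemma}\label{lem-poly}
Suppose that each $\xx\in A$ is assigned a positive multiple
$\tilde\xx\in[a,\varrho a]^k$, where $a>0$ and $\varrho>1$ are fixed. Let
$q=(\sqrt\varrho-1)/(\sqrt\varrho+1)$. Then the nonconstant monomials of degree at
most $n$ in $\tilde\xx$ are the statistics of a scheme with loss at most
$4\sum_{j>n}q^j/j$.
\end{lemma}
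{\it Proof}. Write $y\in[a,\varrho a]$ as
$y=a(1+2q\cos\varphi+q^2)/(1-q)^2$. Then
$$
\ln y={\rm const}-2\sum_{j\ge1}\frac{(-q)^j}{j}\cos j\varphi,
$$
and $\cos j\varphi$ is a polynomial of degree $j$ in $y$. Truncate the series after
$n$ terms and put $y=\bb\cdot\tilde\xx$. This approximates
$\ln(\bb\cdot\tilde\xx)$, within $2\sum_{j>n}q^j/j$, by an affine function of the
statistics whose coefficients are continuous in $\bb$. Let $\beta(\vv)$ maximize
over $\bb$ the value of this affine function at $\vv$. Then (\ref{eq-def}) holds
with $\epsilon$ equal to twice the approximation error. \qed

Races with many heats show that, in the following range, other statistics do no
better than moments up to a constant factor in the loss.

\begin{theorem}\label{th-narrow}
There is an absolute constant $c_2>0$ such that if $r\le k^{1/4}$ and $m=k^\nu$
with $1\le\nu\le c_2\sqrt r$, then
$$
R(m,k,r)\asymp\ln(1+r/\nu^2).
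$$
\end{theorem}
{\it Proof}. For small $c_2$ the hypotheses force $r$ and $k$ to be large.

For the upper bound, use Lemma~\ref{lem-poly} with $\tilde\xx=\xx$, $\varrho=r$ and
$n=\lfloor\nu\rfloor$. The number of statistics is $\binom{k+n}{n}-1\le k^n\le m$.
Since $q^j\ge1-j(1-q)$ and $1-q=2/(\sqrt r+1)$,
$$
\sum_{j>n}\frac{q^j}{j}\le\ln\frac1{1-q}-\ln n+n(1-q)
\le\ln\frac{\sqrt r}{n}+2\le C\ln\Bigl(1+\frac r{\nu^2}\Bigr).
$$

For the lower bound, apply Proposition~\ref{pr-lower} with
$$
w=\lfloor k^{1/4}\rfloor,\quad n_0=\lceil8\nu\rceil,\quad
D=\bigl\lfloor(r/(3n_0^2))^{1/5}\bigr\rfloor,\quad n=Dn_0.
$$
For small $c_2$ we have $D\ge100$. Also $(2w)^n\ge k^{2\nu}\ge m+1$, and
$l=2D^5n_0^2\le2r/3$, so $l+1\le r$. Finally,
$3Dlw\le2Dl^2w\le l^3w\le k$. Hence $\pi=1$, and the gap is at least
$\frac12\ln D\ge c\ln(1+r/\nu^2)$. \qed

With $\varrho=r$ and $n\ge4\sqrt r$, the loss in Lemma~\ref{lem-poly} is at most
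$4/(n(1-q))\le1$. Together with Theorem~\ref{th-narrow}, this shows that for
$C\le r\le k^{1/4}$ the least dimension giving loss $1$ is $k^{\Theta(\sqrt r)}$.

\section{Competing with stationary strategies at high precision}\label{sec-precision}

We now allow any fixed range of returns and let the loss tend to zero. This is the
regime in which the grids of~\cite{Vyu14} are refined.

\begin{theorem}\label{th-precision}
Let $k\ge2$, $r>1$ and $n\ge1$. Put $N=\binom{n+k-1}{k-1}$ and
$\sigma=\min\{10^{-3},\frac{r-1}{3(r+1)}\}$. Then
\begin{align*}
R(m,k,r)&\le(r-1)\Bigl(\frac{r-1}{r+1}\Bigr)^n&&\mbox{if }m+1\ge N,\\
R(m,k,r)&\ge(10^{-6}\sigma)^{2n}&&\mbox{if }m+1\le N/2.
\end{align*}
In particular, for fixed $k$ and $r$, the least $m$ with $R(m,k,r)\le\epsilon$ is
$\Theta(\ln^{k-1}(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}
{\it Proof}. For the upper bound, use Lemma~\ref{lem-poly} with
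$\tilde\xx=\xx/x_k$ and $\varrho=r^2$. There are $N-1$ distinct nonconstant
monomials, and $q=(r-1)/(r+1)$. The loss is at most
$2q^{n+1}/(1-q)=(r-1)q^n$.

For the lower bound, rescale so that $A\supseteq[1-3\sigma,1+3\sigma]^k$. Identify
$u\in[-1,1]^{k-1}$ with the return vector
$(1+\sigma u_1,\dots,1+\sigma u_{k-1},1)$.

\smallskip
{\it Step 1: a moment missed by the statistics.}
Let $T_j$ denote the Chebyshev polynomials. Under $\mu$, let the coordinates of $u$
be independent and uniform on the zeros of $T_{n+1}$. In each coordinate the
functions $1,\sqrt2T_1,\dots,\sqrt2T_n$ are orthonormal. Their products of total
degree at most $n$ form an orthonormal system of $N$ polynomials. In each of these
polynomials the moduli of the coefficients sum to at most
$(\sqrt2(1+\sqrt2))^n\le4^n$.

Let $V\subseteq L^2(\mu)$ be spanned by $1$ and the coordinates of $\phi$. Since
$\dim V\le N/2$, some member $f$ of the system has a projection $e$ onto $V^\perp$
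with $\|e\|_2^2\ge1/2$. The signed measure $\chi=e\mu$ annihilates $V$, has total
variation $\|\chi\|\le1$, and satisfies $\int f\,d\chi\ge1/2$. So some monomial
$u_{i_1}\cdots u_{i_j}$ with $1\le j\le n$ has a $\chi$-integral of modulus at
least $4^{-n}/2$. Consider the polarization identity
$$
u_{i_1}\cdots u_{i_j}=\frac{j^j}{j!}\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}
\Bigl(\frac1j\sum_{t\in I}u_{i_t}\Bigr)^j.
$$
Since $2^jj^j/j!\le5.5^n$, it yields a linear form $\ell(u)$, with nonnegative
coefficients of sum at most $1$, such that $|\int\ell^jd\chi|\ge44^{-n}$.

\smallskip
{\it Step 2: a derivative missed by the statistics.}
For $0\le s\le1$, let $\bb_s$ be the portfolio with return $1+s\sigma\ell(u)$. It
depends affinely on $s$. Put
$$
F(s)=\frac{d}{ds}\int\ln(1+s\sigma\ell)\,d\chi
=\sum_{i\ge1}(-s)^{i-1}\sigma^i\int\ell^id\chi.
$$
A polynomial of degree less than $3n$ that is bounded by $1$ on $[0,1/2]$ has
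coefficients of modulus at most $10^{3n}$. Indeed, its coefficients in the basis
$T_i(4s-1)$ have modulus at most $2$, and the moduli of the coefficients of
$T_i(4s-1)$ sum to $T_i(5)\le10^i$.

Apply this to the first $3n$ terms of $F$. The remaining terms sum to at most
$\sigma^{3n}$ in modulus, so
$$
(\sigma/44)^n\le10^{3n}\Bigl(\max_{[0,1/2]}|F|+\sigma^{3n}\Bigr).
$$
Since $\sigma\le10^{-3}$, there is $s_0\in[0,1/2]$ with
$|F(s_0)|\ge\eta:=(10^{-5}\sigma)^n$. Changing the sign of $\chi$ if necessary, we
may assume that $F(s_0)\ge\eta$.

\smallskip
{\it Step 3: two markets.}
Write $\chi=\frac12\|\chi\|(Q_+-Q_-)$, where $Q_\pm$ are probability distributions.
They give the same expectation to $\phi$. Let $Q^\dagger$ be the image of
$(Q_++Q_-)/2$ under the reflection $\xx\mapsto2(\bb_{s_0}\cdot\xx)\one-\xx$. It is
supported in $[1-3\sigma,1+3\sigma]^k$. The distributions
$P_\pm=(Q_\pm+Q^\dagger)/2$ also give the same expectation to $\phi$.

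The reflection preserves $\bb_{s_0}\cdot\xx$, so their average $\bar P$ satisfies
$E_{\bar P}(\XX/(\bb_{s_0}\cdot\XX))=\one$. Thus $\bb_{s_0}$ is optimal for
$\bar P$, and $s\mapsto W(\bb_s,\bar P)$ has derivative zero at $s_0$.

Since $P_+-\bar P=\chi/(2\|\chi\|)$, the function $s\mapsto W(\bb_s,P_+)$ has
derivative at least $\eta/2$ at $s_0$. Its second derivative has modulus at most
$(6\sigma/(1-3\sigma))^2\le1$. Moving to $s_0+\eta/2$ gives
$W(P_+)\ge W(\bb_{s_0},P_+)+\eta^2/8$. Also $W(P_-)\ge W(\bb_{s_0},P_-)$. The gap
of $P_+,P_-$ is therefore at least $\eta^2/16\ge(10^{-6}\sigma)^{2n}$, and
Proposition~\ref{pr-online}(b) gives the lower bound.

The last assertion follows because $N=\Theta(n^{k-1})$ for fixed $k$. \qed

\section{Conclusion}

We have measured how much must be forecast for calibration alone to yield a nearly
log-optimal portfolio. In a fixed market, order $\ln^{k-1}(1/\epsilon)$ moments can
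replace the $\epsilon^{-k}$ cell probabilities of~\cite{Vyu14}, and no other
statistics improve this order. With many assets and $r\ge k$, the dimension for a
loss $\epsilon\in[1/k,1]$ is $\exp(\Theta((k/\epsilon)^{1/4}))$. This is much less
than the size of the grid, but it is not polynomial in $k$.

The constants have not been optimized, and the lower bounds of
Theorems~\ref{th-main} and~\ref{th-narrow} apply only when $k$ and $r$ are very
large. The three theorems do not cover all triples $(m,k,r)$; for example, we give
no matching bounds for the transition $k^{1/4}<r<\sqrt k$. Our results concern the
dimension of the forecasts and make no claim about the rate of convergence in $T$.

\end{document}
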